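\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{algorithm,algpseudocode,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\proposed}{\textsc{TreeMuon}}
\newcommand{\fedmuon}{\textsc{FedMuon}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\lmo}{lmo}

\title{TreeMuon: The Type of the Dual Norm Determines the\\ Round Complexity of LMO-based Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Muon and related optimizers move along the output of a linear minimization oracle (LMO) over a norm ball.
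Takezawa et al.\ (2025) proved that a federated version, \fedmuon{}, converges for an arbitrary norm.
When $S$ out of $n$ clients are sampled per round, their round complexity contains the factor $(n/S)^2$.
We show that the optimal factor is $1+\kappa_n\sqrt n/S$, where $\kappa_n$ is the Rademacher type-2 constant of the dual norm on $n$ vectors.
For Muon on matrices with smaller side $d$, it is $1+\sqrt{n\min\{n,d\}}/S$.
We first prove a lower bound for all randomized algorithms.
It holds in high dimension for Schatten norms with $p\ge2$, for the max norm, and for the $\ell_2$-sum of many copies of any given norm.
We then propose \proposed{}, which attains this bound in every norm.
Apart from an additive warm-up cost, the two bounds agree up to an absolute constant in the geometry, the participation, the number of local steps, the noise, and the similarity of the clients.
\end{abstract}

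\section{Introduction}

In federated learning, a server trains a model on data that stay with $n$ clients \citep{mcmahan,scaffold}.
Communication is expensive, and only $S$ of the clients are reached in each round.
A basic question is therefore how many rounds are needed to find a stationary point.

The answer depends on the norm in which the problem is smooth.
Muon \citep{jordan} is the LMO-based optimizer for the spectral norm, and other norms give normalized and sign-based methods \citep{pethick}.
\citet{takezawa} combined such optimizers with control variates.
For an arbitrary norm, they proved that after $R$ rounds with $K$ local steps, \fedmuon{} has an average dual gradient norm of order
\begin{equation}
\label{eq:source}
\left(\frac{Lr_0\tilde\sigma^2}{SRK}\right)^{\frac14}
+\left(\Big(\frac nS\Big)^2\frac{Lr_0\tilde\sigma}{R\sqrt K}\right)^{\frac13}
+\left(\Big(\frac nS\Big)^2\frac{Lr_0}{R}\right)^{\frac12}
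+\frac{n\tilde\sigma_0}{SR},
\end{equation}
plus two further terms in $\tilde\sigma_0$ (their Theorem 2 and Lemma 11).
Here $L$ is the smoothness, $r_0$ the initial gap, $\tilde\sigma$ the noise level, and $\tilde\sigma_0$ the error of the initial control variates.

Later methods improved the dependence on the accuracy, either with full participation \citep{bystrov} or with constants that depend on $n/S$ and on norm equivalence \citep{pan}.
For Euclidean finite sums, variance reduction lowers the cost of a step from $n$ components to $\sqrt n$ \citep{fang}, and this is optimal \citep{peng}.
To our knowledge, it was not known how much of this saving survives in other norms, including the norm of Muon.

In this paper, we answer this question.
Our contributions are the following:
\begin{itemize}[nosep,leftmargin=12pt]
\item We prove that client sampling costs a factor $1+\kappa_n\sqrt n/S$, where $\kappa_n$ is the type-2 constant of the dual norm (Theorem~\ref{thm:lower}).
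In particular, the Euclidean saving disappears for Muon on wide matrices with at least $n$ rows.
\item We propose \proposed{}, which matches the lower bound in every norm, up to an additive warm-up and without logarithmic factors (Theorem~\ref{thm:upper}).
In \eqref{eq:source}, it removes the second term, replaces $(n/S)^2$ by the optimal factor, and makes the initial error decay exponentially (Corollary~\ref{cor:rate}).
\item Both bounds cover similar clients, and thus identify when local LMO steps save rounds.
\item For the spectral norm, we show that $\mathcal O(\log\min\{d_1,d_2\})$ Newton-Schulz iterations per step preserve the optimal complexity (Theorem~\ref{thm:ns}).
\end{itemize}

\paragraph{Notation:}
The parameter space $\cX$ is finite-dimensional, with an arbitrary norm $\|\cdot\|$ and dual norm $\|\cdot\|_\star$.
The Schatten $p$-norm and the Frobenius, spectral, and trace norms are $\|\cdot\|_p$, $\|\cdot\|_F$, $\|\cdot\|_{\rm sp}$, and $\|\cdot\|_{\rm trace}$.
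On vectors, $\|\cdot\|_2$ is the Euclidean norm.
We set $\rho\coloneqq\sup_{X\ne0}\|X\|_\star/\|X\|_F$ and $[n]\coloneqq\{1,\dots,n\}$.
The letters $c,C$ denote positive absolute constants that may change between lines, and $\mathcal O$ and $\Theta$ hide only absolute constants.

\section{Preliminary}
\label{sec:prelim}

This section fixes the setting.
Earlier work is discussed in Appendix~\ref{app:related}.

\paragraph{Federated Learning:}
We minimize $f\coloneqq\frac1n\sum_{i=1}^nf_i$, $n\ge2$, from a point $X^{(0)}$ with $f(X^{(0)})-\inf f\le r_0$.
In each round, $S$ distinct clients are sampled uniformly and independently of the past.
Each sampled client $i$ makes at most $K$ adaptive queries to a stochastic gradient oracle $g_i(X;\xi)$, with a fresh independent $\xi$ per query.
Information is exchanged only between rounds.
An \emph{$R$-round algorithm} is any randomized procedure of this form that outputs a point $\hat X$ after $R$ rounds.
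Its messages, memory, and query points are unrestricted.

\paragraph{Assumptions:}
We call a function $h$ \emph{$L$-smooth} if $\|\nabla h(X)-\nabla h(Y)\|_\star\le L\|X-Y\|$ for all $X,Y$.

\begin{assumption}
\label{as:smooth}
Every $f_i$ is $L$-smooth.
\end{assumption}

\begin{assumption}
\label{as:noise}
There is a norm $\|\cdot\|_E\ge\|\cdot\|_\star$ induced by an inner product such that $\E g_i(X;\xi)=\nabla f_i(X)$ and $\E\|g_i(X;\xi)-\nabla f_i(X)\|_E^2\le\tilde\sigma^2$ for all $i$ and $X$.
\end{assumption}

\begin{assumption}
\label{as:sim}
Every $f_i-f$ is $\delta$-smooth, where $0\le\delta\le2L$.
\end{assumption}

\begin{remark}
These conditions follow from those of \citet{takezawa}.
Their bound $\sigma^2$ on the Frobenius variance gives Assumption~\ref{as:noise} with $\|\cdot\|_E=\rho\|\cdot\|_F$ and $\tilde\sigma=\rho\sigma$.
Assumption~\ref{as:smooth} implies Assumption~\ref{as:sim} with $\delta=2L$.
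\end{remark}

\paragraph{Linear Minimization Oracle and Type:}
Let $\lmo(G)$ be a measurably chosen minimizer of $\langle G,Y\rangle$ over $\|Y\|\le1$, so that $\langle G,\lmo(G)\rangle=-\|G\|_\star$.
The geometry enters our bounds through one classical quantity.

\begin{definition}
The type-2 constant $\kappa_n$ of the dual norm on $n$ vectors is the smallest $\kappa$ such that
\[
\E\Big\|\sum_{i=1}^n\varepsilon_iV_i\Big\|_\star^2\le\kappa^2\sum_{i=1}^n\|V_i\|_\star^2
\qquad\text{for all }V_1,\dots,V_n\in\cX,
\]
where the $\varepsilon_i$ are independent uniform signs.
\end{definition}

We always have $1\le\kappa_n\le\sqrt n$.
Table~\ref{tab:type} gives examples (see Lemma~\ref{lem:type}).

\begin{table}[h]
\centering
\caption{The quantity $\kappa_n\sqrt n$. For matrices, $d=\min\{d_1,d_2\}$. For the max norm, $d$ is the dimension.}
\label{tab:type}
\begin{tabular}{lll}
\toprule
Norm & Optimizer & $\kappa_n\sqrt n$\\
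\midrule
Frobenius & Normalized SGD & $\sqrt n$\\
Schatten $p$, $2<p<\infty$ & & $\Theta(\sqrt n\min\{n,d\}^{1/2-1/p})$\\
Spectral & Muon & $\sqrt{n\min\{n,d\}}$\\
Max & Sign SGD & $\sqrt{n\min\{n,d\}}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Client Sampling is not Equally Cheap in All Norms}
\label{sec:lower}

We begin with the lower bound.
For an accuracy $\epsilon>0$, define $\Lambda\coloneqq Lr_0/\epsilon^2$, $B\coloneqq\max\{1,\lceil\tilde\sigma^2/\epsilon^2\rceil\}$, and
\begin{equation}
\label{eq:complexity}
\cR\coloneqq\frac{\delta r_0}{\epsilon^2}\left(1+\frac{\kappa_n\sqrt n}{S}\right)
+\frac{Lr_0}{\epsilon^2}\left(\frac{B}{SK}+\min\Big\{1,\frac BK\Big\}\right).
\end{equation}
The following theorem is proved in Appendix~\ref{app:lower}.

\begin{theorem}
\label{thm:lower}
There are absolute constants $c,C>0$ with the following property.
Let $\epsilon^2\le cLr_0$, $R\ge n/S$, and $D\coloneqq\lceil C(n+B)\Lambda\log(nBKR\Lambda)\rceil$.
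Let $\cX$ be one of the following spaces:
\begin{enumerate}[nosep,label=(\alph*)]
\item $\R^{d_1\times d_2}$ with the Schatten $p$-norm, where $2\le p\le\infty$ and $d_2\ge\max\{n,d_1\}D$;
\item $\R^d$ with the max norm, where $d\ge CnD$;
\item $\cX_0^M$ with the norm $(\sum_{l=1}^M\|X_l\|^2)^{1/2}$, where $\cX_0$ is any finite-dimensional normed space and $M\ge2^{nD}$.
This space has the same $\kappa_n$ as $\cX_0$.
\end{enumerate}
If an $R$-round algorithm achieves $\E\|\nabla f(\hat X)\|_\star\le\epsilon$ on every problem satisfying Assumptions~\ref{as:smooth}--\ref{as:sim}, then
\[
R\ge c\,\cR.
\]
This holds even if the algorithm is given all $\nabla f_i(X^{(0)})$ in advance.
In case (a), it holds even if Assumption~\ref{as:noise} is required with $\|\cdot\|_E=\rho\|\cdot\|_F$.
\end{theorem}

Consider Muon with $d_1\ge n$, exact gradients, and $\delta=2L$.
Theorem~\ref{thm:lower} gives $SR\ge cnLr_0/\epsilon^2$.
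Up to a constant, this is the number of client contacts of the method that computes the full gradient at every step.
Thus neither variance reduction nor local steps can help, whereas $\sqrt n$ contacts per step suffice for the Frobenius norm.
Case (c) shows that $\kappa_n$ is the relevant quantity for every norm, once the model may have many blocks.

\paragraph{Proof Sketch:}
The hard problem is a chain of links.
Each link has $n$ hidden directions, one per client, and the next link becomes visible only after half of them are found.
A link therefore costs about $n/S$ rounds.
If the directions have unit dual norm, their average can have dual norm about $\kappa_n/\sqrt n$.
For Muon, this is achieved by placing them in different rows.
A larger average allows a longer chain for the same $\delta$, $r_0$, and $\epsilon$, namely about $(\kappa_n/\sqrt n)\,\delta r_0/\epsilon^2$ links.
For a general norm, we build the directions from vectors that are extremal in the definition of $\kappa_n$.

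\section{TreeMuon}
\label{sec:method}

We now describe \proposed{} (Algorithm~\ref{alg:main}).
Like \fedmuon{}, it applies the LMO to a local gradient corrected by a global control variate.
The main change is how this control variate is maintained.

Let $K\ge2$ and $K'\coloneqq\lfloor K/2\rfloor$.
A \emph{difference sample} of client $i$ at $(X,Y)$ is $g_i(X;\xi)-g_i(Y;\xi')$, with independent $\xi,\xi'$.
The subroutine $\textsc{Diff}(X,Y,q)$ runs for $q$ rounds.
In each of them, every sampled client reports the mean of $K'$ difference samples at $(X,Y)$.
The server first averages the reports of each client, and then averages over the distinct clients that it has seen.

\begin{algorithm}[h]
\caption{\proposed{}}
\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} $X^{(0)}$, initial control variates $C_i^{(0)}$ (e.g., zero), and $\eta,N,H,B,q_{\rm init},(q_\ell)_{\ell\ge0}$.
\State For $q_{\rm init}$ rounds, each sampled client reports the mean of $K$ stochastic gradients at $X^{(0)}$.
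\State $C^{(0)}\gets\frac1n\sum_i\hat C_i$, where $\hat C_i$ is the mean report of client $i$, or $C_i^{(0)}$ if it made none.
\For{$t=0,\dots,N-1$}
\If{$t\ge1$}
\State let $2^\ell$ be the largest power of two dividing $t$.
\State $C^{(t)}\gets C^{(t-2^\ell)}+\textsc{Diff}(X^{(t)},X^{(t-2^\ell)},q_\ell)$.
\EndIf
\State $X^{(t,0)}\gets X^{(t)}$.
\For{$h=0,\dots,H-1$}
\State $G^{(t,h)}\gets C^{(t)}+{}$mean of $B$ difference samples at $(X^{(t,h)},X^{(t)})$.
\State $X^{(t,h+1)}\gets X^{(t,h)}+\eta\lmo(G^{(t,h)})$.
\EndFor
\State $X^{(t+1)}\gets X^{(t,H)}$.
\EndFor
\State \textbf{Return} $\hat X=X^{(t,h)}$ for uniformly random $t<N$ and $h<H$.
\end{algorithmic}
\end{algorithm}

The inner loop runs in one of two ways.
If $B\le K'$, one sampled client per round performs up to $\lfloor K'/B\rfloor$ steps locally.
Otherwise the server performs each step, collecting its $B$ samples from the clients of $\lceil B/(SK')\rceil$ rounds.

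The control variate $C^{(t)}$ contains one increment for each nonzero binary digit of $t$.
Increments over long distances are rare, so they can be given many rounds.
We choose $q_\ell$ so that the sampling errors and their amortized costs both decay geometrically on either side of the scale $2^\ell\approx\sqrt n/\kappa_n$.
The errors can then be added by the triangle inequality, which holds in every norm.

\section{Convergence Analysis}
\label{sec:upper}

\subsection{Hyperparameters}

Let $\tilde\sigma_0\coloneqq\frac1n\sum_i\E\|C_i^{(0)}-\nabla f_i(X^{(0)})\|_\star$, which is at most the quantity of the same name in \eqref{eq:source}.
Let $R_0$ be the smallest positive integer with $\tilde\sigma_0(1-S/n)^{R_0}\le\epsilon$.
Then $R_0\le1+\frac nS\log\max\{1,\tilde\sigma_0/\epsilon\}$, and $R_0=1$ if $S=n$.
With $L/0=\infty$, we set
\begin{equation}
\label{eq:params}
\begin{gathered}
\eta=\frac\epsilon L,\qquad H=\Big\lceil\min\Big\{\Lambda,\frac L\delta\Big\}\Big\rceil,\qquad N=\Big\lceil\frac\Lambda H\Big\rceil,\qquad q_{\rm init}=R_0+\Big\lceil\frac B{SK}\Big\rceil,\\
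w_\ell=\frac{2^\ell\kappa_n}{\sqrt n},\qquad
q_\ell=\Big\lceil\frac nS\min\{w_\ell^{3/2},w_\ell^{3/4}\}+\frac{2^{\ell/2}B}{SK'}\Big\rceil.
\end{gathered}
\end{equation}

\subsection{Convergence Result}

The next two statements are proved in Appendix~\ref{app:upper}.

\begin{theorem}
\label{thm:upper}
Let $\|\cdot\|$ be any norm, $K\ge2$, and $\epsilon^2\le Lr_0$.
Under Assumptions~\ref{as:smooth}--\ref{as:sim}, Algorithm~\ref{alg:main} with the hyperparameters \eqref{eq:params} uses at most $R_0+\mathcal O(1+\cR)$ rounds and satisfies
\[
\E\|\nabla f(\hat X)\|_\star=\frac1{NH}\sum_{t=0}^{N-1}\sum_{h=0}^{H-1}\E\|\nabla f(X^{(t,h)})\|_\star\le\mathcal O(\epsilon).
\]
\end{theorem}

\begin{corollary}
\label{cor:rate}
Let $K\ge2$, and suppose only that Assumptions~\ref{as:smooth} and~\ref{as:noise} hold.
For every $R\ge1$, either $\hat X=X^{(0)}$ or a run of Algorithm~\ref{alg:main} with at most $R$ rounds, chosen from the problem parameters, satisfies
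\[
\E\|\nabla f(\hat X)\|_\star\le\mathcal O\left(
\left(\frac{Lr_0\tilde\sigma^2}{SRK}\right)^{\frac14}
+\left(\Big(1+\frac{\kappa_n\sqrt n}{S}\Big)\frac{Lr_0}{R}\right)^{\frac12}
+\tilde\sigma_0\Big(1-\frac Sn\Big)^{\frac R4}\right).
\]
\end{corollary}

\paragraph{Discussion:}
Each term of Corollary~\ref{cor:rate} is bounded by a constant times a term of \eqref{eq:source}, and the $R^{-1/3}$ term is absent.
Since $1+\kappa_n\sqrt n/S\le2n/S$, the participation factor improves at least quadratically in every norm.
With full participation, the rate is $(Lr_0\tilde\sigma^2/(nRK))^{1/4}+(Lr_0/R)^{1/2}$.

On the spaces of Theorem~\ref{thm:lower}, the two theorems give the minimax round complexity $\Theta(\cR)$, up to an additive $\mathcal O(\frac nS\log(2+\tilde\sigma_0/\epsilon))$.
They also describe the value of local steps.
The quantity $\cR$ is much smaller than $Lr_0/\epsilon^2$ exactly when $K\gg B$ and $\delta(1+\kappa_n\sqrt n/S)\ll L$.

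A standard analysis of recursive variance reduction would use a martingale inequality, and hence the regularity constant of the dual space \citep{juditsky}.
That constant can be unbounded over spaces with bounded type-2 constant \citep{pisier,james}.
The tree avoids martingale inequalities in the dual norm, which is why the upper bound meets the lower bound for every norm.

\section{TreeMuon with Inexact LMO}
\label{sec:ns}

Let $\cX=\R^{d_1\times d_2}$ carry the spectral norm, with $d\coloneqq\min\{d_1,d_2\}\ge2$.
As in \citet{takezawa}, we replace $\lmo(G)$ by $-G_T$, where $G_0=G/\|G\|_F$ (or $0$ if $G=0$) and
\[
G_{k+1}=\tfrac{15}8G_k-\tfrac54(G_kG_k^\top)G_k+\tfrac38(G_kG_k^\top)^2G_k.
\]
The proof of the following theorem is in Appendix~\ref{app:ns}.

\begin{theorem}
\label{thm:ns}
In the setting of Theorem~\ref{thm:upper}, replace every LMO by $T\ge0$ Newton-Schulz iterations.
With the same hyperparameters and the same number of rounds,
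\[
\E\|\nabla f(\hat X)\|_{p_T}\le\mathcal O(\epsilon),\qquad
p_T\coloneqq\max\Big\{1,\frac2{1+T\log_d1.5}\Big\}.
\]
In particular, the bound holds in the trace norm when $T\ge\log_{1.5}d$.
\end{theorem}

\paragraph{Comparison with Existing Analysis:}
The idea that $T$ selects a Schatten norm between the Frobenius and trace norms is due to \citet[Theorem 3]{takezawa}.
Their exponent depends on the smallest normalized singular value met along the trajectory, whereas $p_T$ depends only on $T$ and $d$.
Single-machine analyses that allow degenerate spectra are also available \citep{qian}.
The role of Theorem~\ref{thm:ns} is to show that the optimal round complexity does not need an exact LMO.

\section{Conclusion}

We showed that the cost of client sampling in LMO-based federated learning is set by the type-2 constant of the dual norm, and gave a method that pays only this cost.
The results have some limits.
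The upper bound concerns a new algorithm, needs $K\ge2$, and uses the problem parameters for tuning.
The lower bound needs high dimension, which is exponential in case (c).
We do not claim that the additive warm-up is optimal, and we have not evaluated the method experimentally.

\appendix

\section{Related Work}
\label{app:related}

\paragraph{Federated Learning with Non-Euclidean Updates:}
The closest upper bound is that of \citet{takezawa}.
\citet{zhanggao} analyze federated Muon under bounded heterogeneity.
\citet{bystrov} treat the spectral norm with full participation; without compression, their bound is $\mathcal O(Lr_0/\epsilon^2+Lr_0\tilde\sigma^2/(n\epsilon^4))$ rounds.
\citet{pan} reach order $\epsilon^{-2}$ rounds with client sampling and many local steps, under Euclidean smoothness.
\citet{sokolov} use the regularity constant of the dual norm to control the noise of identical workers.

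\paragraph{Variance Reduction and Similarity:}
Gradient estimators with several scales go back to \citet{zhou}.
Binary-tree versions were used in private optimization by \citet{asi} and \citet{arora}.
Averaging over the distinct units of a sample is classical \citep{basu}.
Corrected local steps by a single client under second-order similarity appear in the Euclidean works of \citet{murata} and \citet{patel}; see \citet{jiang} for client sampling.
We use these ideas.
What we add is a schedule and an analysis that depend on the geometry only through $\kappa_n$.

\paragraph{Lower Bounds:}
Gated chains, random hidden directions, and the soft projection come from \citet{carmon}.
Placing noise only at the front of the chain comes from \citet{arjevani}, who proved the Euclidean $\Lambda B$ sample bound.
As in their bounded-variance model, our noisy oracle need not be the gradient of a sample loss.
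Sample bounds for the spectral norm are given by \citet{hubler} and \citet{zhanglin}.
The second term of \eqref{eq:complexity} parallels the convex result of \citet{woodworth}.
The closest work to our first term is the Euclidean $\sqrt n\Lambda$ bound of \citet{peng} for individually smooth finite sums.
The dependence on $\kappa_n$ is the main new part of Theorem~\ref{thm:lower}.

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\subsection{Frames}

We use three published facts.
\begin{itemize}[nosep,leftmargin=12pt]
\item In any normed space, $(\E\|\sum_i\varepsilon_iV_i\|^2)^{1/2}\le\sqrt2\,\E\|\sum_i\varepsilon_iV_i\|$ \citep{latala}.
\item For matrices and $1\le q\le2$, $\|U+V\|_q^q+\|U-V\|_q^q\le2(\|U\|_q^q+\|V\|_q^q)$ \citep{mccarthy}.
\item There is a linear map $Q:\R^D\to\R^{CD}$ with $\frac12\|b\|_2\le\|Qb\|_{\ell_1}\le\|b\|_2$ for all $b$ \citep{flm}.
\end{itemize}

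\begin{lemma}
\label{lem:type}
Let $k=\min\{n,d\}$.
For the Schatten $p$-norm with $p\ge2$, we have $k^{1/2-1/p}\le\kappa_n\le\sqrt2\,k^{1/2-1/p}$, with equality on the left for $p\in\{2,\infty\}$.
For the max norm, $\kappa_n=\sqrt k$.
\end{lemma}
\begin{proof}
The dual norm is $\|\cdot\|_q$ with $1/p+1/q=1$.
Taking $k$ diagonal matrix units gives the lower bound.
The inequalities $\|V\|_F\le\|V\|_q\le d^{1/2-1/p}\|V\|_F$ give $\kappa_n\le d^{1/2-1/p}$.
Together with $\kappa_n\le\sqrt n$, this settles $p\in\{2,\infty\}$, and the same argument applies to the max norm.
In general, the second fact and induction give $\E\|\sum_i\varepsilon_iV_i\|_q^q\le\sum_i\|V_i\|_q^q$.
The first fact and H\"older's inequality then give $\kappa_n\le\sqrt2\,n^{1/2-1/p}$.
\end{proof}

\begin{definition}
Let $1\le\kappa\le\sqrt m$.
An \emph{$(m,D,\kappa)$-frame} is a family of linear maps $A_1,\dots,A_m:\cX\to\R^D$ such that, for all $X\in\cX$ and $b_j\in\R^D$,
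\begin{gather*}
\text{\rm(F1)}\ \ \|A_jX\|_2\le\|X\|,\qquad
\text{\rm(F2)}\ \ \sum_j\|A_jX\|_2^2\le\kappa^2\|X\|^2,\\
\text{\rm(F3)}\ \ \Big\|\sum_jA_j^*b_j\Big\|_\star\ge\frac\kappa{2\sqrt m}\sum_j\|b_j\|_2.
\end{gather*}
\end{definition}

Deleting coordinates of $\R^D$ gives a frame with smaller $D$.

\begin{lemma}
\label{lem:frame}
Each space in Theorem~\ref{thm:lower} has an $(n,D,\kappa)$-frame with $\kappa\ge\kappa_n/\sqrt2$.
\end{lemma}
\begin{proof}
(a) Let $k=\min\{n,d_1\}$ and $\kappa=k^{1/2-1/p}$.
Give each $j\in[n]$ its own block of $D$ columns and one of the first $k$ rows, using each row at most $2n/k$ times.
Let $A_jX$ be the part of that row in that block.
Then (F1) is clear.
The first $k$ rows of $X$ have Frobenius norm at most $\kappa\|X\|_p$, which gives (F2).
The rows of $\sum_jA_j^*b_j$ have disjoint supports, so its singular values are the row lengths $s_1,\dots,s_k$.
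By the H\"older and Cauchy-Schwarz inequalities, its dual norm is at least
\[
k^{-1/p}\sum_{r}s_r\ge k^{-1/p}\sqrt{\frac k{2n}}\sum_j\|b_j\|_2,
\]
which gives (F3).

(b) Let $A_j^*b$ place $Qb$ in the $j$-th of $n$ disjoint coordinate blocks.
This is a frame with $\kappa=\sqrt n$.

(c) The dual norm is $(\sum_l\|X_l\|_\star^2)^{1/2}$.
Summing the type inequality over $l$ shows that $\cX$ and $\cX_0$ have the same constant $\kappa\coloneqq\kappa_n$.
By compactness, there are $V_1,\dots,V_n\in\cX_0$ that attain equality in the type inequality and satisfy $\sum_i\|V_i\|_\star^2=n$.
The convex function
\[
\nu(\alpha)\coloneqq\Big(\E\Big\|\sum_i\varepsilon_i\alpha_iV_i\Big\|_\star^2\Big)^{1/2},\qquad\alpha\in\R^n,
\]
is at most $\kappa(\sum_i\alpha_i^2\|V_i\|_\star^2)^{1/2}$, with equality at $\alpha=(1,\dots,1)$.
The majorant is differentiable there, so any subgradient of $\nu$ at this point equals its gradient.
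The subgradient inequality reads
\begin{equation}
\label{eq:nu}
\nu(\alpha)\ge\frac\kappa{\sqrt n}\sum_i\alpha_i\|V_i\|_\star^2.
\end{equation}

Since $\sum_i\lfloor2\|V_i\|_\star^2\rfloor\ge n$, we can partition $[n]$ into possibly empty sets $J_i$ with $|J_i|\le2\|V_i\|_\star^2$.
Index $2^{nD}$ of the blocks of $\cX$ by $\omega=(\omega_1,\dots,\omega_n)\in(\{\pm1\}^D)^n$.
For $j\in J_i$, let block $\omega$ of $A_j^*b$ be $2^{-nD/2}\langle\omega_j,b\rangle V_i/\|V_i\|_\star$, and let the remaining blocks be zero.
For uniformly random $\omega$, we have
\[
\Big\|\sum_jA_j^*b_j\Big\|_\star^2=\E\Big\|\sum_{i:J_i\ne\emptyset}\zeta_i\frac{V_i}{\|V_i\|_\star}\Big\|_\star^2,
\qquad\zeta_i\coloneqq\sum_{j\in J_i}\langle\omega_j,b_j\rangle.
\]
In particular $\|A_j^*b\|_\star=\|b\|_2$, which gives (F1) by duality.
The $\zeta_i$ are independent and symmetric, so they have the law of $\varepsilon_i|\zeta_i|$.
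Conditioning on the $|\zeta_i|$ bounds the expectation by $\kappa^2\sum_j\|b_j\|_2^2$, which gives (F2) by duality.
Finally, Jensen's inequality in the $|\zeta_i|$, \eqref{eq:nu}, and the first fact give
\begin{align*}
\Big\|\sum_jA_j^*b_j\Big\|_\star
&\ge\frac\kappa{\sqrt n}\sum_i\|V_i\|_\star\,\E|\zeta_i|
\ge\frac\kappa{\sqrt n}\sum_i\sqrt{\frac{|J_i|}2}\Big(\frac12\sum_{j\in J_i}\|b_j\|_2^2\Big)^{1/2}
\ge\frac\kappa{2\sqrt n}\sum_j\|b_j\|_2.\qedhere
\end{align*}
\end{proof}

\begin{lemma}
\label{lem:euclid}
Given an $(n,D,\kappa)$-frame, the map $\bar A\coloneqq\frac1{\kappa\sqrt n}\sum_jA_j$ satisfies $\frac12\|b\|_2\le\|\bar A^*b\|_\star\le\|b\|_2$.
Cutting $\bar AX$ into $m$ blocks gives an $(m,\lfloor D/m\rfloor,1)$-frame.
In case (a), there is a map $\bar A$ with these properties that also satisfies $\rho\|\bar A^*b\|_F=\|b\|_2$.
\end{lemma}
\begin{proof}
By (F2), $\|\bar AX\|_2\le\|X\|$, which is the upper bound.
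The lower bound is (F3) with all $b_j=b$.
The second claim follows from these bounds and $\|(b_1,\dots,b_m)\|_2\ge m^{-1/2}\sum_j\|b_j\|_2$.
For the last claim, use the construction of Lemma~\ref{lem:frame}(a) with $d_1$ in place of $n$.
Then $\kappa=d_1^{1/2-1/p}=\rho$ and $\|\bar A^*b\|_F=\|b\|_2/\kappa$.
\end{proof}

\subsection{The Hard Functions}

In this appendix, $N$ is the length of the chain.
Fix positive integers $m,N,D'$ and a radius $\varrho\ge1$.
The variable is $x=(x_{t,j})_{t\in[N],j\in[m]}$ with $x_{t,j}\in\R^{D'}$.
We write $x_{\cdot j}\coloneqq(x_{t,j})_t$ and $|x|_m^2\coloneqq\frac1m\|x\|_2^2$.
Let $u_{t,j}\in\R^{D'}$ be unit vectors, and call $(u_{t,j})_j$ \emph{link $t$}.

Fix a nondecreasing $C^\infty$ function $\theta$ that is $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$, and let $\Gamma(y)\coloneqq\theta(y-\frac14)$.
Define $y_0\coloneqq1$ and
\begin{gather*}
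\pi(v)\coloneqq\frac v{\sqrt{1+\|v\|_2^2/\varrho^2}},\quad
z_{t,j}\coloneqq\langle u_{t,j},\pi(x_{t,j})\rangle,\quad
\bar z_t\coloneqq\frac1m\sum_jz_{t,j},\quad
y_t\coloneqq\frac1m\sum_j\theta(z_{t,j}),\\
\Phi_i^{[s]}(x)\coloneqq-\sum_{t=1}^s\Gamma(y_{t-1})(1+z_{t,i})+\frac18|x|_m^2,\qquad
\Phi^{[s]}\coloneqq\frac1m\sum_{i=1}^m\Phi_i^{[s]}.
\end{gather*}
We omit the superscript when $s=N$.
Note that $\Phi_i^{[s]}$ involves only the links before $s$ and the vector $u_{s,i}$.
For $I\subset[m]$, we call $x$ \emph{$(s,I)$-blind} if $z_{t,j}<\frac14$ whenever $t>s$, or $t=s$ and $j\notin I$.

\begin{lemma}
\label{lem:hard}
The following statements hold.
\begin{enumerate}[nosep,label=(\roman*)]
\item $\Phi(0)-\inf\Phi\le3N$.
\item $|\nabla^2\Phi_i(x)[h,h]|\le C(\varrho|h|_m^2+\|h_{\cdot i}\|_2^2/\varrho)$ for all $x,h$.
\item If $y_N<\frac34$, then $\sum_j\|\nabla_{x_{\cdot j}}\Phi(x)\|_2\ge\frac1{40}$.
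\item If $x$ is $(s,I)$-blind and $|I|\le m/2$, then near $x$ we have $y_t\le\frac12$ for all $t\ge s$, and $\Phi_i=\Phi_i^{[s]}$ for all $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $\Phi(0)\le0$ and $\Phi(x)\ge\frac1m\sum_{t,j}(-1-\|x_{t,j}\|_2+\frac18\|x_{t,j}\|_2^2)\ge-3N$.

(ii) With $\mu=(1+\|v\|_2^2/\varrho^2)^{-1/2}$, the Jacobian of $\pi$ at $v$ is
\[
P=\mu\,\mathrm{Id}-\mu^3vv^\top/\varrho^2.
\]
Its eigenvalues lie in $[\mu^3,\mu]$, and $Pv=\mu^3v$.
Differentiating once more gives $\|\nabla^2\pi(v)[h,h]\|_2\le6\|h\|_2^2/\varrho$.
Thus $|z_{t,j}|\le\varrho$, and the first two derivatives of $z_{t,j}$ along $h$ are bounded by $\|h_{t,j}\|_2$ and $6\|h_{t,j}\|_2^2/\varrho$.
Put $e_t^2=\frac1m\sum_j\|h_{t,j}\|_2^2$ and $e_0=0$.
The first two derivatives of $\Gamma(y_t)$ along $h$ are bounded by $Ce_t$ and $Ce_t^2$.
Hence the second derivative of the $t$-th summand of $\Phi_i$ is bounded by
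\[
C\big(\varrho e_{t-1}^2+e_{t-1}\|h_{t,i}\|_2+\|h_{t,i}\|_2^2/\varrho\big).
\]
The middle term is at most the sum of the other two.
Summing over $t$ and adding the quadratic term proves (ii).

(iii) We have $b_{t,j}\coloneqq m\nabla_{x_{t,j}}\Phi=-\beta_{t,j}Pu_{t,j}+\frac14x_{t,j}$, where $P$ is evaluated at $x_{t,j}$ and
\[
\beta_{t,j}=\Gamma(y_{t-1})+\mathbf 1_{t<N}\,\Gamma'(y_t)\theta'(z_{t,j})(1+\bar z_{t+1}).
\]
For a single block $b=-\beta Pu+\frac14v$ with $z=\langle u,\pi(v)\rangle$, we claim that
\begin{align}
\beta\ge0,\ z\le0&\quad\Longrightarrow\quad\|b\|_2\ge\tfrac14\|v\|_2\ge\tfrac14|z|,\label{eq:neg}\\
\beta\ge1,\ z\le\tfrac12&\quad\Longrightarrow\quad\|b\|_2\ge\tfrac1{10}.\label{eq:pos}
\end{align}
Claim \eqref{eq:neg} follows from $\langle b,v\rangle=-\beta\mu^3\langle u,v\rangle+\frac14\|v\|_2^2$.
For \eqref{eq:pos}, there are three cases.
If $\|v\|_2\le1$, then $\|b\|_2\ge2^{-3/2}-\frac14\ge\frac1{10}$.
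If $\|v\|_2>1$ and $z\le0$, use \eqref{eq:neg}.
If $\|v\|_2>1$ and $0<z\le\frac12$, then $b=-\beta\mu u+\alpha v$ for some $\alpha\ge\frac14$.
Since $\|\pi(v)\|_2\ge1/\sqrt2$, the cosine of the angle between $u$ and $v$ lies in $(0,1/\sqrt2]$.
So the component of $b$ orthogonal to $u$ has length at least $1/(4\sqrt2)$.

Now let $t$ be the first index with $y_t<\frac34$, so that $\Gamma(y_{t-1})=1$.
Suppose that $t<N$ and $\bar z_{t+1}<-1$.
For each $j$ with $z_{t+1,j}\le0$, we have $\theta'(z_{t+1,j})=0$ and hence $\beta_{t+1,j}\ge0$.
Then \eqref{eq:neg} gives $\frac1m\sum_j\|b_{t+1,j}\|_2\ge\frac14$.
In the remaining case, $\beta_{t,j}\ge1$ for all $j$.
Since $y_t<\frac34$, more than $m/4$ indices satisfy $z_{t,j}<\frac12$, and \eqref{eq:pos} gives $\frac1m\sum_j\|b_{t,j}\|_2\ge\frac1{40}$.

(iv) Blindness is an open condition.
It gives $y_s\le|I|/m\le\frac12$ and $y_t=0$ for $t>s$, so $\Gamma(y_t)=0$ for all $t\ge s$.
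\end{proof}

\subsection{Main Proof}

We take $X^{(0)}=0$ and fix an $R$-round algorithm with the stated guarantee.

\paragraph{Embedding:}
Given an $(m,ND',\kappa)$-frame and a scale $\lambda>0$, set
\[
a=\frac\kappa{\sqrt m},\quad\gamma=400\epsilon\lambda,\quad x_{\cdot j}(X)=\frac{A_jX}{a\lambda},\quad
\Psi_i(X)=\gamma\Phi_i(x(X)),\quad\Psi=\frac1m\sum_i\Psi_i.
\]
We always take $N=\lfloor r_0/(3\gamma)\rfloor$, so that $\Psi(0)-\inf\Psi\le r_0$.
We will derive upper bounds on $N$.
They are trivial if $N\le2$, so assume $N\ge3$.

By (F1) and (F2), $\|x_{\cdot j}(X)\|_2\le\|X\|/(a\lambda)$ and $|x(X)|_m\le\|X\|/\lambda$.
By polarization, the norm of a symmetric bilinear form is at most twice the supremum of its absolute value on the diagonal of the unit ball.
Hence Lemma~\ref{lem:hard}(ii), and its average over $i$, give an absolute constant $C_1$ such that
\begin{equation}
\label{eq:smooth}
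\Psi_i\text{ is }\frac{C_1\epsilon}{a\lambda}\text{-smooth if }\varrho=\frac1a,
\qquad
\Psi\text{ is }\frac{C_1\epsilon}\lambda\text{-smooth if }\varrho=1.
\end{equation}
By (F3) and Lemma~\ref{lem:hard}(iii),
\begin{equation}
\label{eq:large}
y_N<\frac34\quad\Longrightarrow\quad\|\nabla\Psi(X)\|_\star\ge\frac\gamma{a\lambda}\cdot\frac a2\cdot\frac1{40}=5\epsilon.
\end{equation}

\paragraph{Hiding:}
Draw the $u_{t,j}$ independently and uniformly from $\{\pm1/\sqrt{D'}\}^{D'}$, where
\[
D'=\lceil32\varrho^2\log(2mN(SKR+1))\rceil.
\]
Condition on all other randomness: the algorithm's, the sampled clients, and the oracle samples.
Below we define \emph{simulated runs}, in which queries are answered from truncated functions.
In such a run, each query and the output is a function of a deterministic subset of the vectors $u_{t,j}$.
For a vector outside this subset, Hoeffding's inequality gives $\Pr(z_{t,j}\ge\frac14)\le e^{-D'/(32\varrho^2)}$.
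By a union bound, with probability at least $\frac12$ all such $z_{t,j}$ are below $\frac14$.

On this event, every simulated query will be blind in the sense needed for its answer to be correct.
By induction over the queries, the simulated and true runs then coincide.
If the simulated output does not involve link $N$, it has $y_N=0$.
Our objectives are $f=\vartheta\Psi$ with $\vartheta\in[\frac23,1]$, so \eqref{eq:large} would give $\E\|\nabla f(\hat X)\|_\star\ge\frac53\epsilon$.
This would also hold for some fixed choice of the $u_{t,j}$, contradicting the guarantee.
Therefore, if a simulation never uses a link beyond $s_{\max}$, then $N\le s_{\max}$.

The point $0$ is $(1,\emptyset)$-blind, so the initial gradients involve only link $1$.
Each simulation keeps a state $(s,I)$ with $|I|\le m/2$, starting from $(2,\emptyset)$.
The state means that all information so far involves only the links before $s$ and the vectors $u_{s,j}$ with $j\in I$.

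\paragraph{The First Term of \eqref{eq:complexity}:}
Let $\delta>0$, and use exact gradients, $\varrho=1/a$, and $\lambda=2C_1\epsilon/(a\delta)$.
Then $N=\lfloor c_1a\delta r_0/\epsilon^2\rfloor$ for an absolute $c_1>0$.
We consider two problems.
\begin{itemize}[nosep,leftmargin=12pt]
\item Take $m=n$, the frame of Lemma~\ref{lem:frame}, and $f_i=\Psi_i$.
\item Take $m=2$ and the frame of Lemma~\ref{lem:euclid}.
Give each of $\Psi_1,\Psi_2$ to $\lfloor n/2\rfloor$ clients, and the zero function to the remaining client, if any.
\end{itemize}
By \eqref{eq:smooth}, all $f_i$ are $\frac\delta2$-smooth, so Assumptions~\ref{as:smooth}--\ref{as:sim} hold.
Since $\varrho^2\le n$ and $N\le C\Lambda$, we have $2ND'\le D$, so the frames are large enough.

In a round with state $(s,I)$, let $J$ be the set of indices $i$ such that a sampled client holds $\Psi_i$.
\begin{itemize}[nosep,leftmargin=12pt]
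\item If $|I\cup J|\le m/2$, answer from $\Phi_i^{[s]}$ and move to $(s,I\cup J)$.
On the hiding event, all queries of this round are $(s,I\cup J)$-blind.
\item Otherwise, answer from $\Phi_i^{[s+1]}$ and move to $(s+2,\emptyset)$.
Clients do not communicate within a round, so the queries of a holder of $\Psi_i$ involve only links up to $s$ and $u_{s+1,i}$.
On the hiding event they are $(s+1,\{i\})$-blind, and $1\le m/2$.
\end{itemize}
In both cases the answers are correct by Lemma~\ref{lem:hard}(iv).
Each move of the second kind needs more than $m/2$ indices to be collected since the previous one.
It thus takes at least $\max\{1,m/(2S)\}$ rounds, and
\[
N\le2+2R\min\{1,2S/m\}.
\]
For $m=n$, the condition $R\ge n/S$ gives $N+1\le7RS/n$.
For $m=2$, we get $N+1\le5R$.
Substituting $a=\kappa/\sqrt n$ and $a=1/\sqrt2$, respectively, we obtain
\begin{equation}
\label{eq:lb1}
R\ge c\,\frac{\kappa_n\sqrt n}S\cdot\frac{\delta r_0}{\epsilon^2}
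\qquad\text{and}\qquad
R\ge c\,\frac{\delta r_0}{\epsilon^2}.
\end{equation}

\paragraph{The Second Term of \eqref{eq:complexity}:}
Let $m=\max\{1,\lfloor c_2\tilde\sigma^2/\epsilon^2\rfloor\}$ for a small absolute $c_2$, so that $cB\le m\le B$.
Use the frame of Lemma~\ref{lem:euclid}, $\varrho=1$, and $\lambda=C_1\epsilon/L$.
Then $N=\Theta(\Lambda)$ and $N\ge4$ by the condition on $\epsilon$, and $mND'\le D$.
All clients hold $\Psi$, so Assumptions~\ref{as:smooth} and~\ref{as:sim} hold.
After deleting unused coordinates, $x(X)=\sqrt m\bar AX/\lambda$.

At a point $x$, let $t\in[N]$ be the largest index with $y_{t-1}>\frac12$.
The oracle draws $i$ uniformly from $[m]$ and returns
\[
\frac{\gamma\sqrt m}\lambda\,\bar A^*\Big(\nabla\Phi(x)-\nabla\big[\Gamma(y_{t-1})(z_{t,i}-\bar z_t)\big]\Big),
\]
where $t$ is held fixed in the differentiation.
This oracle is unbiased.
By the derivative bounds in the proof of Lemma~\ref{lem:hard}(ii), its noise is $\bar A^*b$ with $\|b\|_2\le C\epsilon\sqrt m$, and $b=0$ if $m=1$.
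Define $\|\bar A^*b+W\|_E^2\coloneqq2\|b\|_2^2+2\rho^2\|W\|_F^2$ for $W$ orthogonal to the range of $\bar A^*$.
This inner-product norm dominates $\|\cdot\|_\star$, so Assumption~\ref{as:noise} holds when $c_2$ is small.
In case (a), the last claim of Lemma~\ref{lem:euclid} lets us use $\rho\|\cdot\|_F$ instead.

The \emph{$s$-truncated oracle} is defined in the same way, with $\Phi^{[s]}$ in place of $\Phi$ and $t$ restricted to $[s]$.
By Lemma~\ref{lem:hard}(iv), it agrees with the true oracle at $(s,I)$-blind points with $|I|\le m/2$.
It involves only the links before $s$ and $u_{s,i}$.
Indeed, if $t=s$, the terms containing $\bar z_s$ cancel, and if $t<s$, then $\Gamma(y_{s-1})=\Gamma'(y_{s-1})=0$.

In state $(s,I)$, answer a query with the $s$-truncated oracle and add the drawn index to $I$.
If now $|I|>m/2$, move to $(s+1,\emptyset)$.
On the hiding event, each query is blind for the state in which it is made.
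Each increase of $s$ takes more than $m/2$ queries.
We apply this rule in two ways.
\begin{itemize}[nosep,leftmargin=12pt]
\item Process all queries in one sequence, round by round and client by client.
This gives $N\le2+2SKR/m$.
\item Within a round, let each client run its own copy of the state from the common value $(s,\emptyset)$.
No copy passes link $s+\lfloor2K/m\rfloor$, so the next round can start from $(s+\lfloor2K/m\rfloor+1,\emptyset)$.
This gives $N\le2+R(1+2K/m)$.
\end{itemize}
Since $N\ge4$, we conclude that
\[
R\ge\frac N2\max\Big\{\frac m{2SK},\frac m{m+2K}\Big\}\ge c\Lambda\Big(\frac B{SK}+\min\Big\{1,\frac BK\Big\}\Big).
\]
Together with \eqref{eq:lb1}, this proves Theorem~\ref{thm:lower}.\qed

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

\subsection{Notation}

Consider $q\ge1$ rounds.
Let $b\coloneqq qS$, let $k_i$ be the number of times that client $i$ is sampled, and put $V\coloneqq\{i:k_i\ge1\}$ and $v\coloneqq|V|$.
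We use the decreasing function
\[
\chi(u)\coloneqq\sqrt{(1+1/u)e^{-u}}.
\]
It satisfies $\chi(u)\le u^{-1/2}$ for $u>0$, and $\chi(u)\le4u^{-2}$ for $u\ge1$.

\subsection{Useful Lemmas}

\begin{lemma}
\label{lem:count}
We have
\[
\E\frac1v\le\frac1b+\frac1n,\qquad
\E\frac{n-v}n\le e^{-b/n},\qquad
\E\frac1v\sum_{i\in V}\frac1{k_i}\le\min\Big\{1,\frac{3n}b\Big\}.
\]
\end{lemma}
\begin{proof}
Each $k_i$ is binomial with parameters $q$ and $S/n$.
By the Cauchy-Schwarz inequality, $1/v\le\sum_ik_i^2/b^2$, and $\E k_i^2\le b/n+(b/n)^2$.
This gives the first bound.
The second expectation equals $(1-S/n)^q$.
The third random variable is at most $1$.
Writing $\frac1v=\frac1n+\frac{n-v}n\cdot\frac1v$, we see that it is also at most $\frac1n\sum_{i=1}^n\frac2{k_i+1}+\frac{n-v}n$.
Finally, $\E\frac1{k_i+1}\le\frac n{(q+1)S}\le\frac nb$ and $e^{-b/n}\le\frac nb$.
\end{proof}

\begin{lemma}
\label{lem:sampling}
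If $\sum_{i=1}^ne_i=0$ and $\|e_i\|_\star\le\Delta$ for all $i$, then
\[
\E\Big\|\frac1v\sum_{i\in V}e_i\Big\|_\star\le\frac{3\Delta\kappa_n}{\sqrt n}\,\chi\Big(\frac bn\Big).
\]
\end{lemma}
\begin{proof}
Condition on $v$, so that $V$ is a uniform subset of this size.
Let $k=\min\{v,n-v\}$, and let $\pi$ be a uniform permutation of $[n]$.
Since the $e_i$ sum to zero, $\|\sum_{i\in V}e_i\|_\star$ has the law of $\|\sum_{l\le k}e_{\pi(l)}\|_\star$.
Consider $Z=\sum_{l\le k}(e_{\pi(l)}-e_{\pi(k+l)})$.
Its mean given $\pi(1),\dots,\pi(k)$ is $\frac n{n-k}\sum_{l\le k}e_{\pi(l)}$.
Exchanging $\pi(l)$ and $\pi(k+l)$ preserves the law of $\pi$, so we may attach independent signs to the summands of $Z$.
Jensen's inequality and the definition of $\kappa_n$ give
\[
\E\Big[\Big\|\sum_{i\in V}e_i\Big\|_\star\,\Big|\,v\Big]\le\E[\|Z\|_\star\mid v]\le2\Delta\kappa_n\sqrt k.
\]
Since $k\le2v(n-v)/n$, we have $\sqrt k/v\le\sqrt2\,(1/v)^{1/2}((n-v)/n)^{1/2}$.
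The Cauchy-Schwarz inequality and Lemma~\ref{lem:count} finish the proof.
\end{proof}

\begin{lemma}
\label{lem:noise}
Suppose that, given the sampled clients, the reports have independent centered noises with second moment at most $\varsigma^2$ in $\|\cdot\|_E$.
If $Z_i$ is the mean noise in the reports of client $i$, then $\E\|\frac1v\sum_{i\in V}Z_i\|_\star\le2\varsigma/\sqrt b$.
\end{lemma}
\begin{proof}
Given the sampled clients, the second moment in $\|\cdot\|_E$ is at most $\varsigma^2\cdot\frac1v\cdot\frac1v\sum_{i\in V}1/k_i$.
By the Cauchy-Schwarz inequality and Lemma~\ref{lem:count}, the expectation is at most
$\varsigma\big((\frac1b+\frac1n)\min\{1,\frac{3n}b\}\big)^{1/2}\le2\varsigma/\sqrt b$.
\end{proof}

\subsection{Main Proof}

The choice \eqref{eq:params}, with $\Lambda\ge1$ and $\delta\le2L$, gives
\begin{equation}
\label{eq:basic}
\delta H\eta\le3\epsilon,\qquad\Lambda\le NH\le3\Lambda,\qquad N-1\le\frac{\delta r_0}{\epsilon^2}\le2\Lambda.
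\end{equation}
For the last claim, note that either $H\ge\Lambda$ and $N=1$, or $H\ge L/\delta$.
Since $w_{\ell+1}=2w_\ell$, summing geometric series on both sides of $1$ gives
\begin{equation}
\label{eq:geo}
\sum_{\ell\ge0}\min\{w_\ell^{1/4},w_\ell^{-1/2}\}\le C,\qquad
\sum_{\ell\ge0}\min\{w_\ell^{1/2},w_\ell^{-1/4}\}\le C.
\end{equation}
The next two lemmas use no property of the LMO other than $\|\lmo(G)\|\le1$.

\begin{lemma}
\label{lem:error}
For all $t$ and $h$, we have $\E\|G^{(t,h)}-\nabla f(X^{(t,h)})\|_\star\le C\epsilon$.
\end{lemma}
\begin{proof}
A client is missed by the warm-up with probability $(1-S/n)^{q_{\rm init}}$.
Lemma~\ref{lem:noise} and $1/n\le1/v$ therefore give
\[
\E\|C^{(0)}-\nabla f(X^{(0)})\|_\star\le\tilde\sigma_0\Big(1-\frac Sn\Big)^{q_{\rm init}}+\frac{2\tilde\sigma}{\sqrt{q_{\rm init}SK}}\le3\epsilon.
\]

Next, condition on the past before a call $\textsc{Diff}(X,Y,q_\ell)$.
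We have $\|X-Y\|\le2^\ell H\eta$.
The vectors $e_i=\nabla(f_i-f)(X)-\nabla(f_i-f)(Y)$ sum to zero, and $\|e_i\|_\star\le3\cdot2^\ell\epsilon$ by \eqref{eq:basic}.
Apply Lemmas~\ref{lem:sampling} and~\ref{lem:noise} with $\varsigma^2=2\tilde\sigma^2/K'$.
The call estimates $\nabla f(X)-\nabla f(Y)$ with expected error at most
\[
9\epsilon w_\ell\,\chi\big(\min\{w_\ell^{3/2},w_\ell^{3/4}\}\big)+\frac{3\tilde\sigma}{\sqrt{q_\ell SK'}}
\le36\epsilon\min\{w_\ell^{1/4},w_\ell^{-1/2}\}+3\epsilon\,2^{-\ell/4}.
\]
Passing from $t$ to $t-2^\ell$ deletes the lowest nonzero binary digit of $t$.
So $C^{(t)}-\nabla f(X^{(t)})$ is the warm-up error plus the errors of at most one call for each $\ell$.
By \eqref{eq:geo}, its expected dual norm is at most $C\epsilon$.

Finally, $\|X^{(t,h)}-X^{(t)}\|\le H\eta$.
Whichever client produces a difference sample in the inner loop, its conditional mean is within $\delta H\eta\le3\epsilon$ of $\nabla f(X^{(t,h)})-\nabla f(X^{(t)})$.
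The noise in the mean of $B$ such samples has expected dual norm at most $\tilde\sigma\sqrt{2/B}\le\sqrt2\epsilon$.
\end{proof}

\begin{lemma}
\label{lem:rounds}
Algorithm~\ref{alg:main} uses at most $R_0+C(1+\cR)$ rounds.
\end{lemma}
\begin{proof}
The warm-up takes at most $R_0+1+\cR$ rounds.
Level $\ell$ is called at most $(N-1)/2^\ell$ times, and
\[
2^{-\ell}q_\ell\le2^{-\ell}+\frac{\kappa_n\sqrt n}S\min\{w_\ell^{1/2},w_\ell^{-1/4}\}+\frac{2^{-\ell/2}B}{SK'}.
\]
By \eqref{eq:basic}, \eqref{eq:geo}, and $K'\ge K/3$, all calls together take at most
\[
C(N-1)\Big(1+\frac{\kappa_n\sqrt n}S+\frac B{SK}\Big)\le C\cR
\]
rounds.
If $B\le K'$, the inner loops take at most $N(1+2HB/K')\le N+18\Lambda B/K$ rounds, and $B/K\le1$.
Otherwise they take at most $3\Lambda(1+3B/(SK))$ rounds, and $\min\{1,B/K\}\ge\frac13$.
Both counts are at most $C(1+\cR)$.
\end{proof}

\begin{lemma}
\label{lem:descent}
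Let $\mathcal N\le\|\cdot\|_\star$ be a norm.
Suppose that Algorithm~\ref{alg:main} uses, in place of $\lmo(G)$, a direction $U(G)$ with $\|U(G)\|\le1$ and $\langle G,U(G)\rangle\le-\mathcal N(G)$.
Then $\E\,\mathcal N(\nabla f(\hat X))\le C\epsilon$.
\end{lemma}
\begin{proof}
Write $X=X^{(t,h)}$ and $G=G^{(t,h)}$.
By smoothness and the triangle inequality,
\begin{align*}
f(X^{(t,h+1)})
&\le f(X)+\eta\langle G,U(G)\rangle+\eta\|G-\nabla f(X)\|_\star+\frac{L\eta^2}2\\
&\le f(X)-\eta\,\mathcal N(\nabla f(X))+2\eta\|G-\nabla f(X)\|_\star+\frac{L\eta^2}2.
\end{align*}
Sum over the $NH$ steps and apply Lemma~\ref{lem:error} to get
\[
\E\,\mathcal N(\nabla f(\hat X))\le\frac{r_0}{NH\eta}+C\epsilon+\frac{L\eta}2.
\]
The first and last terms are at most $\epsilon$ by \eqref{eq:params} and \eqref{eq:basic}.
\end{proof}

Theorem~\ref{thm:upper} follows from Lemmas~\ref{lem:rounds} and~\ref{lem:descent} with $U=\lmo$ and $\mathcal N=\|\cdot\|_\star$.

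\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Take $\delta=2L$, and let $\epsilon$ be $C_2$ times the sum of the three terms in the statement, for a large absolute $C_2$.
If $\epsilon^2>Lr_0$, return $X^{(0)}$, for which smoothness gives $\|\nabla f(X^{(0)})\|_\star\le\sqrt{2Lr_0}$.
Otherwise $R\ge C_2^2$, $R_0\le\lceil R/4\rceil$, and
\[
\cR\le C\Lambda\Big(1+\frac{\kappa_n\sqrt n}S+\frac{\tilde\sigma^2}{SK\epsilon^2}\Big)\le\frac{CR}{C_2^2}.
\]
For large $C_2$, the run in Theorem~\ref{thm:upper} uses at most $R$ rounds.
\end{proof}

\section{Proof of Theorem~\ref{thm:ns}}
\label{app:ns}

\begin{lemma}
\label{lem:ns}
For every $G$ and $T\ge0$, we have $\|G_T\|_{\rm sp}\le1$ and $\langle G,G_T\rangle\ge\frac14\|G\|_{p_T}$.
\end{lemma}
\begin{proof}
We may assume $\|G\|_F=1$.
Let $s$ be the vector of singular values of $G$.
One iteration applies $\phi(x)=\frac{15}8x-\frac54x^3+\frac38x^5$ to each singular value.
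Since $\phi'(x)=\frac{15}8(1-x^2)^2$, the map $\phi$ is an increasing concave bijection of $[0,1]$.
This gives the first claim.
As $\phi(\frac12)\ge\frac34$, concavity gives $\phi(x)\ge1.5x$ on $[0,\frac12]$.
With $\lambda=1.5^T$, the $T$-fold iterate is therefore at least $\frac12\min\{1,\lambda x\}$, and
\[
\langle G,G_T\rangle\ge\frac A2,\qquad A\coloneqq\sum_js_j\min\{1,\lambda s_j\}\ge\sum_js_j^2=1.
\]
The singular values that are at least $1/\lambda$ have sum at most $A$.
The others have Euclidean norm at most $\sqrt{A/\lambda}$.
The definition of $p_T$ gives $d^{1/p_T-1/2}\le\sqrt\lambda$, so
\[
\|G\|_{p_T}\le A+d^{1/p_T-1/2}\sqrt{A/\lambda}\le2A.\qedhere
\]
\end{proof}

Theorem~\ref{thm:ns} follows from Lemmas~\ref{lem:rounds}, \ref{lem:descent}, and~\ref{lem:ns} with $U(G)=-G_T$ and $\mathcal N=\frac14\|\cdot\|_{p_T}\le\|\cdot\|_{\rm trace}$.

\end{document}
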